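# A short proof of rigid near-identifiability in representation learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks that compute the same outputs through nearly isometric decoders have nearly the same internal representations, up to a rigid motion. This is the main theorem of Nelson, Fumero, Karaletsos and Locatello (2026). Their proof takes its key estimate from the isometric approximation theorem of Alestalo, Trotsenko and Väisälä. We give a **self-contained proof** in which that theorem is replaced by a short induction: align the longest vector with its partner, delete one coordinate, and repeat. We obtain the same $L^\infty$ bound for every bi-Lipschitz constant, without using smoothness, and with the closed-form dimensional constant $c_D=2^{D+1}$. An optional second argument lowers this constant to $3D^{1/4}$.

## 1 Introduction

Retraining a neural network changes its parameters, but often changes the geometry of its representations very little. Nelson et al. (2026) explain this through *statistical near-identifiability*. They split a network into an encoder with values in $\mathbb R^D$ and a locally $(1+L)$-bi-Lipschitz decoder, and suppose that the loss determines the composite. Their Theorem 1 says that the loss then determines the encoder up to a rigid motion and a uniform error

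$$\epsilon=c_D\sqrt{2L+L^2}\,\Delta ,$$

where $\Delta$ bounds the diameters of the convex latent supports.

Their argument has two parts. The first constructs a bi-Lipschitz map between the latent spaces of two trained models. The second shows that such a map is uniformly close to a rigid motion. The difficulty lies in the second part, for which they cite Alestalo et al. (2001). The cited proof produces $c_D$ through four interlocking sequences, with an auxiliary parameter optimized in each dimension.

We prove the second part directly, tracking a single number: the largest discrepancy between corresponding inner products. Matching and deleting one coordinate multiplies this number by at most four, provided that the coordinate points along the longest vector *in either latent space*. The complete proof uses only inner products and elementary facts about compact sets.

## 2 Related work

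**Identifiability of representations.** The theorem and its reduction to a map between latent spaces are due to Nelson et al. (2026), who credit the device of composing one decoder with the inverse of another to earlier work such as Zimmermann et al. (2021). We keep this reduction and prove it in full. We use neither of their two geometric lemmas, which are the Mazur–Ulam theorem and the isometric approximation theorem.

**Isometric approximation.** John (1961) treats balls and other sufficiently regular domains, with constants that depend on their shape. Latent supports can be arbitrarily thin, so the closest earlier result is the shape-independent square-root bound of Alestalo et al. (2001, Theorem 2.2). We rely on Väisälä (2001, §4) and Nelson et al. for our description of that work. The former calls the proofs in this area "elementary but rather long" outside the regular case. Passing from distances to inner products and recursing on the dimension both belong to that earlier approach. Our simplification is a symmetric induction hypothesis that reproduces itself after one three-term identity.

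**Procrustes alignment.** Aligning one pair of vectors, projecting, and recursing is also the scheme of Jubran et al. (2021). They compare its error with that of an optimal alignment, whereas we need to bound the optimal error itself. Choosing the longest vector first is the pivoting rule of Businger and Golub (1965). Harvey et al. (2024) and Maystre et al. (2025) bound the *mean-square* alignment error by the discrepancy of inner products. Our optional second argument makes their bound uniform. It uses a standard minimax-type reweighting and a relax-and-project step in the spirit of Amir et al. (2022).

## 3 Alignment theory

We state the results informally here. Appendix A contains the precise statements and complete proofs. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 3.1 Statistical near-identifiability

Let $\mathbf P$ be a data distribution, let $\{\mathcal L_\theta:\theta\in\Theta\}$ be a family of losses, and let $\mathcal S$ be the set of minimizers of $\mathbb E_{\mathbf P}[\mathcal L_\theta(x)]$. Each $\theta$ determines a measurable encoder $f_\theta$ with values in $\mathbb R^D$ and a decoder $g_\theta$ with values in $\mathbb R^N$. Write $\mathcal H_{\rm rigid}$ for the maps $z\mapsto Qz+b$ with $Q$ orthogonal.

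**Definition 1** (after Nelson et al., 2026). The outputs are *statistically identifiable in the limit* if $g_\theta\circ f_\theta=g_{\theta'}\circ f_{\theta'}$ almost surely for all $\theta,\theta'\in\mathcal S$. The representations are *statistically $\epsilon$-nearly identifiable in the limit up to $\mathcal H_{\rm rigid}$* if each pair $\theta,\theta'\in\mathcal S$ admits an $h\in\mathcal H_{\rm rigid}$ with

$$\|f_\theta(x)-h(f_{\theta'}(x))\|\le\epsilon\quad\text{for $\mathbf P$-almost every }x .$$

**Theorem 1.** *(Informal) Suppose the optimal models have convex latent supports of diameter at most $\Delta$ and injective, locally $(1+L)$-bi-Lipschitz decoders. If their outputs are identifiable, then their representations are $\epsilon$-nearly identifiable up to $\mathcal H_{\rm rigid}$, with $\epsilon=c_D\sqrt{2L+L^2}\,\Delta$ and $c_D=2^{D+1}$.*

**Intuition.** Two optimal models nearly agree on latent distances. After a choice of origin, they therefore agree on inner products up to some error $\eta$. Take the longest latent vector in either model, of length $r$, and turn both it and its partner onto the first axis. Inner products with this pair show that first coordinates differ by at most $2\eta/r$. The division by $r$ does no harm, even when $r$ is tiny, because the difference is only ever multiplied by coordinates, and these are at most $r$ in both models. The remaining coordinates thus pose the same problem in one dimension fewer. See Appendix A.2.1.

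### 3.2 From exponential to fourth-root dependence on the dimension

Theorem 1 already recovers the original result. Since latent dimensions are large in practice, we also record what a slightly longer argument gives.

**Theorem 2.** *(Informal) Theorem 1 holds with $c_D=(72D)^{1/4}<3D^{1/4}$.*

**Intuition.** The bound on inner products is pointwise, so it survives any reweighting of the data. Every weighting therefore admits a good least-squares alignment. Convexity then gives one linear contraction that works at all points, and rounding it to an orthogonal matrix costs a factor of two in squared error. See Appendix A.2.2.

## 4 Discussion

Rigid near-identifiability reduces to an elementary fact about two families of vectors with nearly equal inner products. Optimality enters only through equality of outputs, so the proof compares any two encoder–decoder pairs that meet the assumptions and have the same composite. One pair may consist of the true data-generating map and its inverse. This is how Nelson et al. pass to structural identifiability up to $\mathcal H_{\rm rigid}$.

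**Limitations & future work.** We retain the convexity and bi-Lipschitz assumptions, and we do not revisit the ICA results of Nelson et al. The order $D^{1/4}$ is optimal for general families of vectors (Appendix A.2.2), but we do not know the optimal order for convex latent supports. Some dependence on $D$ is necessary even for balls (Matoušková, 2002).

## A Appendix

### A.1 Theory roadmap

- Appendix A.2.1 is the entire proof of Theorem 1, consisting of one lemma and its application.
- Appendix A.2.2 sharpens the lemma to give Theorem 2. It is not needed for Theorem 1.

### A.2 Proofs

#### A.2.1 Rigid near-identifiability by induction on the dimension

**Definition A.1.** A map $g:\mathcal Z\to\mathbb R^N$ is *locally $(1+L)$-bi-Lipschitz* if, for each $z\in\mathcal Z$ and all $w\in\mathcal Z$ close enough to $z$,

$$(1+L)^{-1}\|w-z\|\le\|g(w)-g(z)\|\le(1+L)\|w-z\| .$$

**Lemma A.1.** *Let $\mathcal Z$ be a nonempty compact subset of a Euclidean space, and let $u,v:\mathcal Z\to\mathbb R^D$ be continuous maps with*

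$$|\langle u(z),u(w)\rangle-\langle v(z),v(w)\rangle|\le\eta\qquad\text{for all }z,w\in\mathcal Z. \tag{1}$$

*Then some orthogonal $Q$ satisfies $\|Qu(z)-v(z)\|^2\le\frac43(4^D-1)\eta$ for all $z\in\mathcal Z$.*

*Proof.* We induct on $D$, the case $D=0$ being trivial. Let $r$ be the greatest length among all the vectors $u(z)$ and $v(z)$. If $r=0$ there is nothing to prove. Both hypothesis and conclusion are unaffected by exchanging $u$ and $v$, or by applying an orthogonal map to either one. So we may assume that, at some point $z_*$,

$$u(z_*)=re_1,\qquad v(z_*)=tre_1,\qquad 0\le t\le1 .$$

Let $a_z,b_z\in[-r,r]$ be the first coordinates of $u(z),v(z)$. Applying (1) to $(z,z_*)$ and to $(z_*,z_*)$ gives

$$|a_z-tb_z|\le\eta/r,\qquad 0\le 1-t\le1-t^2\le\eta/r^2. \tag{2}$$

Hence $|a_z-b_z|\le|a_z-tb_z|+(1-t)r\le2\eta/r$. Since also $|a_z-b_z|\le2r$, we get $(a_z-b_z)^2\le4\eta$.

By (2), each of the three terms on the right of

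$$a_za_w-b_zb_w=(a_z-tb_z)\,a_w+tb_z\,(a_w-tb_w)-(1-t^2)\,b_zb_w$$

has absolute value at most $\eta$. Deleting the first coordinate of $u$ and $v$ therefore leaves maps into $\mathbb R^{D-1}$ that satisfy (1) with $4\eta$. Let $Q'$ be the orthogonal matrix that the induction hypothesis provides for them. Then $Q=\operatorname{diag}(1,Q')$ satisfies

$$\|Qu(z)-v(z)\|^2\le4\eta+\tfrac43(4^{D-1}-1)\,4\eta=\tfrac43(4^D-1)\eta.\qquad\square$$

**Assumption Summary.** For each $\theta\in\mathcal S$, the support $\mathcal Z_\theta$ of the law of $f_\theta(x)$ is convex and has diameter at most $\Delta<\infty$. Being closed, it is compact. The decoder $g_\theta$ is injective and locally $(1+L)$-bi-Lipschitz on $\mathcal Z_\theta$, where $L\ge0$ is arbitrary. These are the assumptions of Nelson et al., with smoothness omitted.

**Theorem 1.** *Under these assumptions, if the outputs are statistically identifiable in the limit, then the representations are statistically $\epsilon$-nearly identifiable in the limit up to $\mathcal H_{\rm rigid}$, with*

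$$\epsilon=2^{D+1}\sqrt{2L+L^2}\,\Delta .$$

*Proof.* Fix $\theta,\theta'\in\mathcal S$ and put $M=(1+L)^2$, so that $M-1=2L+L^2$.

*The map between latent spaces.* Each decoder is a continuous injection of a compact latent support, so it is a homeomorphism onto the support of the output law. The two output laws coincide. Thus $T=g_\theta^{-1}\circ g_{\theta'}$ is a homeomorphism from $\mathcal Z_{\theta'}$ onto $\mathcal Z_\theta$, and $f_\theta=T\circ f_{\theta'}$ almost surely.

Definition A.1, applied to both decoders, gives $\|T(w)-T(z)\|\le M\|w-z\|$ for $w$ near $z$. Convexity extends this to all $z,w$. Indeed, by continuity there is a last point $y$ on the segment from $z$ to $w$ with $\|T(y)-T(z)\|\le M\|y-z\|$. If $y\ne w$, the local bound at $y$ and the triangle inequality give a later one. The same reasoning shows that $T^{-1}$ is $M$-Lipschitz.

*From distances to inner products.* Consequently, corresponding distances $d=\|z-w\|$ and $d'=\|T(z)-T(w)\|$ are within a factor $M$ of each other. Both are at most $\Delta$, so

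$$|d^2-d'^2|=|d-d'|\,(d+d')\le2(M-1)\Delta^2 .$$

Fix $z_0\in\mathcal Z_{\theta'}$ and set $u(z)=z-z_0$ and $v(z)=T(z)-T(z_0)$. The identity $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ shows that (1) holds with $\eta=3(M-1)\Delta^2$.

*Alignment.* Take $Q$ from Lemma A.1 and let $h(z)=T(z_0)+Q(z-z_0)$. For all $z\in\mathcal Z_{\theta'}$,

$$\|T(z)-h(z)\|^2\le\tfrac43(4^D-1)\eta\le4^{D+1}(2L+L^2)\Delta^2 .$$

Substituting $z=f_{\theta'}(x)$ completes the proof. $\square$

**Remark (comparison of constants).** The original theorem asks only that $c_D$ depend on $D$ alone, but nothing is lost numerically either. We get $c_3=16$, where Nelson et al. report about $18.8$.

In the notation of their recursion, their constant for $D\ge2$ is $\min_\lambda\max\{\gamma_{D-1}(\lambda),\beta_D(\lambda,0)\}$. The recursion gives $\varrho_2\ge15$ and $\varrho_{n+1}\ge5\varrho_n$ for $n\ge2$. If $\lambda\ge2^D$, then $\gamma_{D-1}(\lambda)\ge2\lambda\ge2^{D+1}$. Otherwise $\beta_D(\lambda,0)^2\ge6+2\varrho_D+2\varrho_D^2/4^D\ge4^{D+1}$. So our constant is at most theirs for every $D\ge2$.

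For $D=1$, the map $T$ is monotone. One choice of $Q=\pm1$ then gives error at most $\min\{1,M-1\}\Delta\le\sqrt{M-1}\,\Delta$, so $c_1=1$ suffices.

#### A.2.2 A fourth-root constant

**Lemma A.2.** *Under the hypotheses of Lemma A.1, some orthogonal $Q$ satisfies $\|Qu(z)-v(z)\|^2\le\sqrt{8D}\,\eta$ for all $z\in\mathcal Z$.*

*Proof.* Put $\kappa=\sqrt{2D}\,\eta$.

*Alignment on average.* We first show that every probability measure $\nu$ on $\mathcal Z$ admits an orthogonal $Q$ with $\mathbb E_\nu\|Qu-v\|^2\le\kappa$. For empirical measures this is Corollary 1 of Maystre et al. (2025). We verify it directly by a computation akin to one in Ge et al. (2017).

By the singular value decomposition, we may apply orthogonal maps to $u$ and $v$ so that $\mathbb E_\nu[uv^\top]$ is diagonal with entries $m_k\ge0$. Let $p_k=\mathbb E_\nu u_k^2$ and $q_k=\mathbb E_\nu v_k^2$, so that $p_k+q_k-2m_k=\mathbb E_\nu(u_k-v_k)^2\ge0$. Squaring (1) and averaging over independent $z,w\sim\nu$ gives

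$$
\begin{aligned}
\eta^2&\ge\|\mathbb E_\nu uu^\top\|_F^2+\|\mathbb E_\nu vv^\top\|_F^2-2\|\mathbb E_\nu uv^\top\|_F^2
\ \ge\ \sum_k(p_k^2+q_k^2-2m_k^2)\\
&\ge\frac12\sum_k\big((p_k+q_k)^2-4m_k^2\big)
\ \ge\ \frac12\sum_k(p_k+q_k-2m_k)^2
\ \ge\ \frac{(\mathbb E_\nu\|u-v\|^2)^2}{2D}.
\end{aligned}
$$

*One contraction for all points.* For a matrix $A$, define the function $\ell_A=\|u\|^2+\|v\|^2-2\langle Au,v\rangle$ on $\mathcal Z$. It is affine in $A$, and it equals $\|Au-v\|^2$ when $A$ is orthogonal. Fix a probability measure $\mu$ with support $\mathcal Z$. Choose $A$ to minimize $\mathbb E_\mu(\ell_A-\kappa)_+^2$ over the compact convex set $\|A\|_{\rm op}\le1$, and put $\omega=(\ell_A-\kappa)_+$.

Suppose $\omega\not\equiv0$. The first step, with $\nu$ proportional to $\omega\mu$, gives an orthogonal $Q$ with $\mathbb E_\mu[\omega(\ell_Q-\kappa)]\le0$. The derivative of the objective at $A$ in the direction $Q-A$ is then

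$$2\,\mathbb E_\mu[\omega(\ell_Q-\ell_A)]=2\,\mathbb E_\mu[\omega(\ell_Q-\kappa)]-2\,\mathbb E_\mu[\omega^2]<0,$$

contradicting minimality. Hence $\ell_A\le\kappa$ everywhere on $\mathcal Z$.

*Rounding.* Write $A=R\operatorname{diag}(\sigma_k)S^\top$ with $R,S$ orthogonal and $0\le\sigma_k\le1$. The inequality

$$(a-b)^2\le2(a^2+b^2-2\sigma ab)$$

holds at $\sigma=0$ and $\sigma=1$, and hence in between. Summing it over the coordinates of $S^\top u$ and $R^\top v$ gives $\|RS^\top u-v\|^2\le2\ell_A\le2\kappa$. $\square$

**Theorem 2.** *Under the hypotheses of Theorem 1, its conclusion holds with $\epsilon=(72D)^{1/4}\sqrt{2L+L^2}\,\Delta$.*

*Proof.* Use Lemma A.2 in the last step of the proof of Theorem 1, where $\eta=3(2L+L^2)\Delta^2$. $\square$

**Remark (sharpness).** Lemma A.2 is optimal up to a factor of two when $D$ is a power of two. Let $H$ be the Sylvester–Hadamard matrix of order $n=2D$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=nI$. The matrices $G_\pm=(\sqrt n\,I\pm H)/2$ are therefore positive semidefinite of rank $D$. Write $G_+=U^\top U$ and $G_-=V^\top V$ with $U,V\in\mathbb R^{D\times n}$.

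Since $G_+-G_-=H$, the columns of $U$ and $V$ satisfy (1) with $\eta=1$. Moreover $\|UV^\top\|_F^2=\operatorname{tr}(G_+G_-)=0$, so every orthogonal $Q$ has $\|QU-V\|_F^2=\operatorname{tr}(G_++G_-)=n\sqrt n$. Some column thus has squared error at least $\sqrt{2D}$.
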